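# A short proof of the $H^{-1}$ convergence rate in the combinatorial integral approximation decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding algorithms turn a relaxed control into a binary one whose integrality gap is at most proportional to the largest cell volume $\Delta$ of a grid. Kirches, Manns and Ulbrich deduced from this bound a convergence rate in $H^{-1}$. Their theorem applies to order conserving, quasi-uniform grid sequences in $\mathbb R^d$, at every level for which a coarser level of a prescribed size exists. We give a short proof that rests on one identity for the integral over a grid cell and on the fundamental theorem of calculus. It needs no mollifiers or Sobolev embeddings, and it is the same in all dimensions. Under unchanged hypotheses it yields the best possible exponent, which exceeds the known one if $d\ge2$. If, in addition, the ratios of successive grid constants are bounded, the same inequality gives the optimal rate $\Delta^{1/d}$ for $d\ge 2$.

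**Keywords** Mixed-integer optimal control · Combinatorial integral approximation · Convergence rates · Negative Sobolev norms

**Mathematics Subject Classification** 41A25 · 49M20 · 90C11

## 1 Introduction

We are interested in approximate solutions of problems of the form

$$
\inf_x\ j(K(x))\quad\text{s.t.}\quad x\in L^\infty(\Omega,V),\quad x(s)\in\{\xi_1,\dots,\xi_M\}\subset V\ \text{ for a.a. } s\in\Omega, \tag{P}
$$

where $\Omega\subset\mathbb R^d$ is bounded and open, $K$ is a control-to-state operator, and $j$ is an objective. The combinatorial integral approximation decomposition [8,9] first optimizes over convex combinations of the $\xi_i$ and then rounds the coefficients on a grid. The input and output of the rounding step are named as follows.

**Definition 1.1** A *relaxed control* is a measurable function $\alpha:\Omega\to[0,1]^M$ whose components sum to one a.e. It is a *binary control* if its values lie in $\{0,1\}^M$.

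Algorithms such as sum-up rounding visit the grid cells in a fixed order. They keep the accumulated error, called the integrality gap, below a multiple of the largest cell volume [5,8]. Yu and Anitescu [13] treat multi-dimensional domains by a two-level decomposition. Manns and Kirches [7] show that the rounded controls converge weakly$^*$ under regular grid refinements that conserve the order of the cells.

Kirches, Manns and Ulbrich [6, Thm 4.5] quantify this convergence in $H^{-1}$, the norm that controls the $H^1$-error of the state in an elliptic equation. Theirs is the only proof of this rate that we know of. They mollify a test function and bound its supremum by Young's inequality and three cases of the Sobolev embedding theorem. They then bound its Lipschitz constant, average it over a coarse grid, count the coarse cells, and balance three error terms.

### 1.1 Contributions

We prove [6, Thm 4.5] in full (Theorem 3.2). From the original proof we keep the idea of passing to a coarse grid, on whose cells the integral of the error is at most twice the integrality gap. The other analytic steps serve to control the test function pointwise. Such control is unnecessary: a difference of relaxed controls is bounded by one, so the test function only has to be estimated in $L^1$. One elementary inequality (Lemma 3.1) therefore replaces these steps and the three lemmas in the appendix of [6].

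The technique behind this inequality is classical. Hanche-Olsen and Holden [3, proof of Thm 5] compare a function with its averages on cubes by means of translations, and thereby avoid mollifiers in the Kolmogorov–Riesz theorem. We apply the same computation to measurable cells.

The shorter argument also gives more. Under the hypotheses of [6], it improves the exponent for $d\ge2$, for instance from $1/9$ to $1/6$ for $d=3$, and the resulting exponent is best possible. If the ratios of successive grid constants are bounded, summing the inequality over the grid levels gives the exponent $1/d$, with a logarithmic factor for $d=1$. Such sums over scales are familiar from estimates of transport distances [2,12]. He and Owen [4] obtain the same exponent for the discrepancy of points along the Hilbert curve.

### 1.2 Structure of the article

Section 2 states the hypotheses, and Sect. 3 proves the convergence rate. The later sections are not needed for that proof. Section 4 treats optimal exponents, Sect. 5 recovers the optimality principle [6, Thm 3.9] from the same inequality, and Sect. 6 concludes.

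### 1.3 Notation

We write $\lambda$ for the Lebesgue measure, $|\cdot|$ for the Euclidean norm, and $\kappa$ for the volume of the unit ball in $\mathbb R^d$. As in [6], $H^{-1}(\Omega)$ is the dual of $H_0^1(\Omega)$ with the norm $\|\nabla w\|_{L^2}$. For $g\in L^\infty(\Omega)$ we set

$$
\|g\|_*:=\sup\Big\{\Big|\int_\Omega gw\Big| \;:\; w\in C_c^\infty(\mathbb R^d),\ \|w\|_{L^1(\mathbb R^d)}\le1,\ \|\nabla w\|_{L^1(\mathbb R^d)}\le 1\Big\}.
$$

For $\mathbb R^M$-valued $g$ we take the maximum over the components.

If $w\in C_c^\infty(\Omega)$, integration along lines gives $\|w\|_{L^1}\le\operatorname{diam}(\Omega)\|\nabla w\|_{L^1}$, and the Cauchy–Schwarz inequality gives $\|\nabla w\|_{L^1}\le\lambda(\Omega)^{1/2}\|\nabla w\|_{L^2}$. These functions are dense in $H_0^1(\Omega)$, so

$$
\|g\|_{H^{-1}(\Omega,\mathbb R^M)}\le C_0\|g\|_* \tag{1.1}
$$

with $C_0$ depending only on $\Omega$ and $M$. The letter $C$ denotes constants that are independent of the grid levels.

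## 2 Standing assumptions

**Definition 2.1** A *rounding grid* is a partition of $\Omega$ into numbered measurable cells $S_1,\dots,S_N$. Its *grid constant* is $\max_i\lambda(S_i)$. We call the sets $U_k:=S_1\cup\dots\cup S_k$, $0\le k\le N$, its *initial unions*. The *integrality gap* between relaxed controls $\beta$ and $\alpha$ is

$$
\max_{k}\Big\|\int_{U_k}(\alpha-\beta)\Big\|_\infty .
$$

In a sequence of rounding grids, we call the $n$-th grid *level* $n$. Its grid constant is denoted by $\Delta_n$ and its integrality gap by $d^{(n)}(\beta,\alpha)$.

**Definition 2.2** A sequence of rounding grids is an *order conserving domain dissection* if

1. $\Delta_n\to0$,
2. for $m\le n$, every cell of level $m$ is a union of consecutively numbered cells of level $n$, and
3. there is $c>0$ such that every cell $S$ lies in a ball $B$ with $\lambda(S)\ge c\lambda(B)$.

**Remark 2.3** In [6, Def. 3.2], the second condition is displayed for $m=n-1$. It is understood there that refinement also preserves the order of the parent cells; see [6, Sect. 4] and the explanation after [1, Def. 6]. The proof in [6] uses this, and it implies our second condition by induction. Our formulation is thus no additional restriction.

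The case $m=n-1$ alone would not even give convergence. To see this, divide $(0,1)$ into $2^n$ equal intervals, and for $n\ge2$ list sibling pairs alternately from the left and the right half. Then $\alpha=(\frac12,\frac12)$ and the fixed control $\beta=(\chi_{(0,1/2)},\chi_{[1/2,1)})$ satisfy $d^{(n)}(\beta,\alpha)\le\Delta_n$ for all $n$.

The following hypotheses are those of [6, Thm 4.5], except that we do not require a Lipschitz boundary.

**Assumption 1**

1. The set $\Omega\subset\mathbb R^d$, $d\ge1$, is nonempty, bounded and open, and an order conserving domain dissection of it is given.
2. The grids are quasi-uniform: there is $\rho>0$ such that $\operatorname{diam}S\le\rho\operatorname{diam}S'$ for any two cells of the same level.
3. The functions $\alpha$ and $\beta^{(n)}$ are relaxed controls, and there is $\hat C>0$ with $d^{(n)}(\beta^{(n)},\alpha)\le\hat C\Delta_n$ for all $n$.

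Let $h_n$ be the largest cell diameter and $v_n$ the smallest cell volume of level $n$. Each cell lies in a closed ball of radius $h_n$, while its ball from Definition 2.2 has radius at least $h_n/(2\rho)$. Hence

$$
v_n\le\Delta_n\le\kappa h_n^d\le Av_n,\qquad A:=(2\rho)^d/c. \tag{2.1}
$$

## 3 Control convergence rate in $H^{-1}$

We first show that a bounded function is small in $\|\cdot\|_*$ if it has small means on small cells.

**Lemma 3.1** *Let $\Omega$ be partitioned into finitely many measurable cells $S$ of diameter at most $h$ and volume at least $v>0$. Then every $g\in L^\infty(\Omega)$ satisfies*

$$
\|g\|_*\le\frac1v\Big(\max_S\Big|\int_S g\Big|+\kappa h^{d+1}\|g\|_{L^\infty}\Big).
$$

*Proof* Let $w$ be as in the definition of $\|g\|_*$. For every cell $S$,

$$
\lambda(S)\int_S gw=\Big(\int_S g\Big)\Big(\int_S w\Big)+\int_S\int_S g(x)\big(w(x)-w(y)\big)\,dy\,dx .
$$

We take absolute values, use $\lambda(S)\ge v$, and sum over the cells. The sets $S\times S$ are disjoint subsets of $\{|x-y|\le h\}$, and $\|w\|_{L^1}\le1$. With $y=x+z$ we obtain

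$$
v\,\Big|\int_\Omega gw\Big|\le\max_S\Big|\int_S g\Big|+\|g\|_{L^\infty}\int_{|z|\le h}\int_{\mathbb R^d}|w(x+z)-w(x)|\,dx\,dz .
$$

Since $w(x+z)-w(x)=\int_0^1 z\cdot\nabla w(x+tz)\,dt$, the inner integral is at most $|z|\,\|\nabla w\|_{L^1}\le h$. The ball $\{|z|\le h\}$ has volume $\kappa h^d$. □

To state the theorem, we recall the exponents of [6]. For $0<\varepsilon\le1$ let

$$
f:=\begin{cases}1/2,& d=1,\\ 2\varepsilon/(1+\varepsilon),& d=2,\\ 0,& d\ge3,\end{cases}
\qquad
q:=\frac{3/2+d/2+f/d}{1+d/2},
\qquad
\gamma:=\frac1{3d/2+d^2/2+f}.
$$

We also set $\theta:=(f+d/2)\gamma$. The only property of $f$ that we use is $f\le1\le f+d/2$.

**Theorem 3.2** *Let Assumption 1 hold. Then*

$$
\|\alpha-\beta^{(n)}\|_*\le C\Big(\frac{\Delta_n}{\Delta_m}+\Delta_m^{1/d}\Big)\qquad\text{for all } m\le n. \tag{3.1}
$$

*Moreover, for $0<\varepsilon\le1$ and $a,b>0$ there are constants $C_1,C_2$ such that*

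$$
\|\alpha-\beta^{(n)}\|_{H^{-1}(\Omega,\mathbb R^M)}\le C_1\Delta_n^{\theta}\le C_2\Delta_n^{\gamma} \tag{3.2}
$$

*for every $n$ that admits a level $m\le n$ with $a\Delta_m^q\le\Delta_n\le b\Delta_m^q$. The constants are independent of $\varepsilon$ if $d\neq2$.*

The bound by $C_2\Delta_n^\gamma$ is the assertion of [6, Thm 4.5], where the condition on $m=n_0(n)$ is written as $\Delta_n=\Theta(\Delta_m^q)$.

*Proof* Let $g$ be a component of $\alpha-\beta^{(n)}$, so that $\|g\|_{L^\infty}\le1$. A cell $S$ of level $m$ is the difference of two nested initial unions of level $n$, and thus

$$
\Big|\int_S g\Big|\le2\hat C\Delta_n. \tag{3.3}
$$

Lemma 3.1 on level $m$ and (2.1) give

$$
\|g\|_*\le A\Big(2\hat C\frac{\Delta_n}{\Delta_m}+h_m\Big),\qquad h_m\le(A\Delta_m/\kappa)^{1/d}.
$$

This proves (3.1).

If $a\Delta_m^q\le\Delta_n\le b\Delta_m^q$, the right-hand side of (3.1) is at most $C(\Delta_n^{1-1/q}+\Delta_n^{1/(qd)})$. From $1/q=(d+d^2/2)\gamma$ we get

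$$
\gamma\le\theta=(f+d/2)\gamma=1-\frac1q\le(1+d/2)\gamma=\frac1{qd}.
$$

Together with (1.1) and $\Delta_n\le\lambda(\Omega)$, this proves (3.2). The parameter $\varepsilon$ enters only through $f$, hence only if $d=2$. □

**Remark 3.3** It is noted in [6] that on Lipschitz domains the rate also holds in $H^1(\Omega)^*$. This variant is covered too. For such a domain and an open ball $B\supset\overline\Omega$, there is a bounded extension operator $H^1(\Omega)\to H_0^1(B)$, obtained from [10, Chap. VI, Thm 5] and a cutoff. The argument for (1.1), applied in $B$, then gives $\|g\|_{H^1(\Omega)^*}\le C\|g\|_*$.

## 4 Optimal exponents

### 4.1 Sharpness under the original hypotheses

The exponent $\theta$ in (3.2) cannot be increased.

**Proposition 4.1** *Let $d\ge1$, $0<\varepsilon\le1$, $\Omega=(0,1)^d$ and $M=2$. There are grids and relaxed controls satisfying Assumption 1 such that, for all odd $n\ge3$,*

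$$
2^{-d}\Delta_{n-1}^q\le\Delta_n\le\Delta_{n-1}^q
\qquad\text{and}\qquad
\|\alpha-\beta^{(n)}\|_{H^{-1}}\ge2^{-d-1}\Delta_n^{\theta+1/(n-2)}.
$$

*Proof* Every level will be a uniform grid of dyadic cubes, and every refinement will preserve the order of the parent cells. Let level $1$ be $\{\Omega\}$ and let $\alpha=(\frac12,\frac12)$.

Suppose that an odd level $k$ has been constructed. Bisect each of its cubes orthogonally to the first axis. Let $\sigma=1$ on the left halves and $\sigma=-1$ on the right halves. Choose level $m=k+1$ as a proper refinement so fine that $\Delta_m^{1/k}\le\|\sigma\|_{H^{-1}}$. Within each cube of level $k$, list the subcubes alternately from the left and the right half. Then choose level $n=k+2$ with $2^{-d}\Delta_m^q\le\Delta_n\le\Delta_m^q$. This is a proper refinement because $q>1$. Set

$$
\beta^{(n)}:=\alpha+t(\sigma,-\sigma),\qquad t:=\frac{\Delta_n}{2\Delta_m}\le\frac12 .
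$$

The integral of $\sigma$ over any initial union of level $n$ lies in $[0,\Delta_m]$, so $d^{(n)}(\beta^{(n)},\alpha)\le\Delta_n/2$. On level $1$ and on the even levels we take the control $\alpha$ itself. Thus Assumption 1 holds.

Finally, $\Delta_m\le2^d\Delta_n^{1/q}$ gives $t\ge2^{-d-1}\Delta_n^\theta$, and

$$
\|\alpha-\beta^{(n)}\|_{H^{-1}}\ge t\|\sigma\|_{H^{-1}}\ge t\Delta_n^{1/k}.\qquad\square
$$

### 4.2 Improved bound for bounded refinement ratios

The preceding example skips many scales between successive levels. In [6, Prop. 4.9], the existence of a suitable coarse level is verified for grid sequences that do not do so. For these sequences, Lemma 3.1 can be applied on every scale.

**Theorem 4.2** *Let Assumption 1 hold, and let $\Delta_n\le k_1\Delta_{n+1}$ for some $k_1>1$ and all $n$. Then, for all $n$,*

$$
\|\alpha-\beta^{(n)}\|_{H^{-1}(\Omega,\mathbb R^M)}\le C
\begin{cases}
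\Delta_n^{1/d},& d\ge2,\\
\Delta_n\big(1+\log_2(\Delta_1/\Delta_n)\big),& d=1.
\end{cases}
$$

*Proof* The grids are nested, so $(\Delta_n)_n$ is nonincreasing. Let $m_0:=1$, and let $m_{i+1}$ be the first level whose grid constant is at most half of $\delta_i:=\Delta_{m_i}$. Then

$$
2\delta_{i+1}\le\delta_i\le2k_1\delta_{i+1}.
$$

Fix $n$ and choose $J$ with $m_J\le n<m_{J+1}$. Let $g$ be a component of $\alpha-\beta^{(n)}$. For $0\le i\le J$, let $g_i$ be the cellwise average of $g$ on level $m_i$, and set $g_{J+1}:=g$. Then

$$
\|g_i\|_{L^\infty}\le C\Delta_n/\delta_i\qquad(0\le i\le J+1).
$$

For $i\le J$ this follows from (3.3) and (2.1). For $i=J+1$ it follows from $\|g\|_{L^\infty}\le1$ and $\delta_{J+1}\le\Delta_n$.

For $i\le J$, the function $g_{i+1}-g_i$ has integral zero over each cell of level $m_i$. Lemma 3.1, (2.1) and $\delta_i\ge2^{J-i}\Delta_n$ therefore give

$$
\|g_{i+1}-g_i\|_*\le C\delta_i^{1/d}\,\frac{\Delta_n}{\delta_i}\le C\Delta_n^{1/d}\,2^{-(J-i)(1-1/d)} .
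$$

We also have $\|g_0\|_*\le\|g_0\|_{L^\infty}\le C\Delta_n/\Delta_1\le C\Delta_n^{1/d}$. Summation yields

$$
\|g\|_*\le C\Delta_n^{1/d}\sum_{\ell=0}^J2^{-\ell(1-1/d)}.
$$

For $d\ge2$ the sum is bounded independently of $J$. For $d=1$ it equals $J+1\le1+\log_2(\Delta_1/\Delta_n)$. The claim follows from (1.1). □

**Remark 4.3** The exponent $1/d$ cannot be improved by any rounding to cellwise constant binary controls. Divide $(0,1)^d$ into cubes $x_S+(0,s)^d$, let $\alpha=(\frac12,\frac12)$, and let $\omega$ be such a control. Then $g=\alpha_1-\omega_1$ equals $\frac12$ or $-\frac12$ on each cube. Fix $\psi\in C_c^\infty((0,1)^d)$ with $|\nabla\psi|\le1$ and $\int\psi>0$, and set $w(x):=2g(x)\,s\,\psi((x-x_S)/s)$ on each cube. Then $w\in C_c^\infty((0,1)^d)$, $\|\nabla w\|_{L^2}\le1$, and $\int gw=\frac s2\int\psi$, where $s=\Delta^{1/d}$.

## 5 Application to the optimality principle

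Lemma 3.1 also yields the qualitative result [6, Thm 3.9]. We combine it with the classical construction of chattering controls; see [11].

**Theorem 5.1** *Let $\Omega\subset\mathbb R^d$ be bounded and open, let $Y$ be a Banach space, and let $j:Y\to\mathbb R$ be continuous. Let $K_R:L^\infty(\Omega,\mathbb R^M)\to Y$ be sequentially continuous from the weak$^*$ topology to the norm topology. Suppose that $K(\sum_i\omega_i\xi_i)=K_R(\omega)$ for all binary controls $\omega$. Then $j\circ K_R$ attains its minimum over the relaxed controls, and this minimum equals the infimum of* (P).

*Proof* The relaxed controls form a bounded, weakly$^*$ closed subset of the dual of the separable space $L^1(\Omega,\mathbb R^M)$. This set is therefore weakly$^*$ sequentially compact, and $j\circ K_R$ has a minimizer $\alpha$ on it. Every feasible point of (P) has the form $\sum_i\omega_i\xi_i$ with a binary control $\omega$. Hence the infimum of (P) is at least $j(K_R(\alpha))$.

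For the converse, divide an open cube $Q\supset\Omega$ into $n^d$ congruent cubes $S$. Cut each $S\cap\Omega$ by parallel hyperplanes into $M$ slices of volumes $\int_{S\cap\Omega}\alpha_i$. Let $\omega^{(n)}$ equal the $i$-th unit vector on the $i$-th slice. Extended by zero, $\alpha-\omega^{(n)}$ has integral zero over every $S$. Lemma 3.1, applied in $Q$, gives $\|\alpha-\omega^{(n)}\|_*\le C/n$.

The controls are uniformly bounded and smooth compactly supported functions are dense in $L^1$, so $\omega^{(n)}\rightharpoonup^*\alpha$. Consequently,

$$
j\Big(K\Big(\sum_i\omega_i^{(n)}\xi_i\Big)\Big)=j(K_R(\omega^{(n)}))\to j(K_R(\alpha)).\qquad\square
$$

## 6 Conclusion

The $H^{-1}$ rate of [6] follows from two properties of the rounding error: it is bounded by one, and its integrals over coarse cells are small. Lemma 3.1 combines them directly and loses nothing in the exponent. The rates proved here still rely on quasi-uniformity, through (2.1), and do not cover adaptive refinements such as those in [1].
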